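# Minimax-Optimal Data Collection for Classification from Multiple Costly Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax excess risk of binary classification when the training data are bought from several biased sources under a total budget. In this problem, due to Harding, Singh and Kandasamy (2026), the population consists of $K$ groups, and each source mixes them in its own proportions and at its own price. The known upper and lower bounds differ by a factor of at least $K$. We attach to every hypothesis class a norm on $\mathbb R^K$, defined through a Rademacher complexity. This norm gives the excess risk of a sampling plan up to absolute constants, once every group is sampled slightly more often than its VC dimension. The best plan then solves a convex program. Both earlier bounds turn out to be attained, and the plan proposed earlier can lose a factor $\Theta(\sqrt K)$. Among plans that depend on the class only through its VC dimensions, the best possible factor is $\Theta(K^{1/3})$. We compute the norm for separate, shared and sparsely personalized classifiers.

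## 1 Introduction

A classifier is judged on a target population, but its training data often come from hospitals, panels or vendors whose populations differ from the target. These sources charge different prices. The learner must therefore decide how to divide a budget among them, and it is natural to ask for the smallest excess risk that a given budget can buy.

Many tools address parts of this question. Among them are optimal stratified sampling (Neyman, 1934), post-stratification (Holt and Smith, 1979), bounds for importance weighting (Cortes et al., 2010), and designs that minimize a Gaussian width in linear bandits (Katz-Samuels et al., 2020). Guo, Honorio and Morgan (2018) study learning from several experiments with different costs. They average the empirical losses of the experiments, bound the error by a sum of Rademacher complexities, and choose the sample sizes by optimizing this bound under the budget. They give no lower bound.

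Harding, Singh and Kandasamy (2026) consider sources that are known mixtures of $K$ groups. For estimating a mean, they prove that it is optimal to maximize an effective sample size $n_{\rm eff}$. For classification with VC dimension $d$ in each group, they bound the minimax excess risk between

$$
\Omega\Big(\sqrt{d\,q_{\min}/n_{\rm eff}}\Big)\qquad\text{and}\qquad \widetilde O\Big(\sqrt{dK/n_{\rm eff}}\Big), \tag{1}
$$

where $q_{\min}\le 1/K$ is the smallest target proportion of a group. They attribute the gap of $\sqrt{K/q_{\min}}$ to their analysis. To our knowledge, (1) is the best available result. It leaves open both the minimax risk and the optimality of their plan for classification.

In this paper, we answer both questions for every hypothesis class. We take from Guo et al. the idea of letting a Rademacher complexity decide the allocation, but we keep the groups together inside one supremum. The resulting quantity is also a lower bound, up to an absolute constant, for every learner whose output lies in the class. Other learners can gain at most a logarithmic factor. It follows that both ends of (1) are attained, and that maximizing $n_{\rm eff}$ can require a budget $\Omega(K)$ times larger than necessary.

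## 2 Preliminaries

There are $K$ groups, with known target proportions $q_z>0$. Group $z$ has an unknown, arbitrary distribution $P_z$ on $\mathcal X\times\{\pm1\}$. There are $m$ sources. Source $j$ has a known distribution $p_j$ on $[K]$ and a per-sample cost $c_j>0$. A sample from source $j$ is a triple $(Z,X,Y)$ with $Z\sim p_j$ and $(X,Y)\sim P_Z$. All samples are independent, and every group occurs in some source.

The hypothesis class $\mathcal H$ consists of functions $h:[K]\times\mathcal X\to\{\pm1\}$, under the usual measurability conditions. Let $d_z$ be the VC dimension of $\{h(z,\cdot):h\in\mathcal H\}$. We assume $1\le d_z<\infty$ and write $D=\sum_z d_z$. The target risk is

$$
L(h)=\sum_z q_z\,P_z\big(h(z,X)\ne Y\big).
$$

A *plan* is a vector $n$ of $m$ nonnegative integers, which prescribes $n_j$ samples from source $j$. The minimax excess risks of a plan and of a budget $C$ are

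$$
\mathcal E(n)=\inf_{\hat h}\ \sup_{P_1,\dots,P_K}\Big(\mathbb E L(\hat h)-\inf_{h\in\mathcal H}L(h)\Big),
\qquad
\mathcal E^*(C)=\min_{n:\ \sum_j c_jn_j\le C}\mathcal E(n).
$$

Here $\hat h$ ranges over possibly randomized learners with output in $\mathcal H$. We write $\mathcal E^{\rm imp}(n)$ when the output may be any classifier.

Under plan $n$, let $M_z$ be the number of samples that fall in group $z$. Define

$$
N_z(n)=\mathbb E M_z=\sum_j n_jp_j(z),\qquad v_z(n)=\frac{q_z}{\sqrt{N_z(n)}}.
$$

The effective sample size of Harding et al. equals $\|v(n)\|_2^{-2}$, and $n_{\rm eff}$ in (1) is its maximum under the budget.

Operations and inequalities between vectors are coordinatewise. The symbol $\sigma$ denotes independent uniform signs, and $\asymp$ denotes equality up to absolute constant factors. We use three standard facts.

* **Khintchine's inequality** (Szarek, 1976): $\mathbb E|\sum_i a_i\sigma_i|\ge\|a\|_2/\sqrt2$.
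* **Chernoff's bounds:** if $S$ is a sum of independent $[0,1]$-valued variables and $\mathbb ES=N$, then $\mathbb P(S<N/2)$ and $\mathbb P(S>2N)$ are both at most $e^{-N/8}$.
* **The VC bound:** there is an absolute constant $b$ such that, for every class $\mathcal G$ of VC dimension $d\ge1$, all points $x_i$ and all reals $a_i$,

$$
\mathbb E\sup_{g\in\mathcal G}\sum_i a_i\sigma_i g(x_i)\le b\sqrt d\,\|a\|_2. \tag{2}
$$

The last fact is Dudley's entropy bound, combined with the covering bound for VC classes under the measure with weights proportional to $a_i^2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

## 3 Results

We begin with the quantity that governs the problem. For weights $w\in\mathbb R^K$ and positive integers $k=(k_1,\dots,k_K)$, define the joint Rademacher complexity

$$
W(w,k)=\max_{(x_{z,i})}\ \mathbb E\sup_{h\in\mathcal H}\ \sum_{z=1}^K w_z\sum_{i=1}^{k_z}\sigma_{z,i}\,h(z,x_{z,i}).
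$$

The points $x_{z,i}\in\mathcal X$ may repeat. The maximum is attained, because the expectation depends only on which sign patterns $\mathcal H$ realizes on the points. The *norm of the class* is

$$
\|v\|_{\mathcal H}=\sup_k\ W\big(v/\sqrt k,\ k\big).
$$

For one group, $\|1\|_{\mathcal H}$ is the smallest $a$ such that the Rademacher complexity of any $k$ points is at most $a/\sqrt k$. Such constants drive the allocation of Guo et al. The norm also records how the class ties the groups together.

Two lemmas describe this norm.

**Lemma 1.** *The following hold.*

*(a) $W(w,k)$ is nondecreasing in each $|w_z|$ and each $k_z$. The function $\|\cdot\|_{\mathcal H}$ is a norm, nondecreasing in each $|v_z|$.*

*(b) $W(w,3k)\ge\frac32W(w,k)$. If $k'\ge k$, then $W(v/\sqrt{k'},k')\ge\frac12W(v/\sqrt k,k)$.*

*(c) Let $v\ge0$. If $\mathcal H$ shatters a set with $s_z$ points in group $z$, then $\|v\|_{\mathcal H}\ge\sum_zv_z\sqrt{s_z}$. Moreover,*

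$$
\max_z\sqrt{d_z}\,v_z\ \le\ \|v\|_{\mathcal H}\ \le\ b\sum_z\sqrt{d_z}\,v_z. \tag{3}
$$

*Proof.* Fix points indexed by $u$, and let $h_u$ be the value of $h$ at point $u$. The map $a\mapsto\mathbb E\sup_h\sum_ua_u\sigma_uh_u$ is convex, positively homogeneous and even in each coordinate. Hence it is subadditive and nondecreasing in each $|a_u|$. This gives (a), with finiteness and positivity supplied by (3).

For (b), repeat every point of group $z$ exactly $r_z$ times. Its sign is replaced by a symmetric variable $S_u$, the sum of $r_z$ signs. By Jensen's inequality, replacing $S_u$ by $\sigma_u\mathbb E|S_u|$ does not increase the expected supremum. For $r_z=3$ we have $\mathbb E|S_u|=3/2$. For $r_z=\lfloor k_z'/k_z\rfloor$ we have $\mathbb E|S_u|\ge\sqrt{r_z/2}\ge\frac12\sqrt{k'_z/k_z}$.

For (c), use the shattered points, with $k_z=s_z$, and set $v_z$ to zero in the groups with $s_z=0$. The lower bound in (3) is a special case. The upper bound follows from subadditivity and (2). ∎

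The norm is a supremum over all sample sizes. The second lemma is our main technical step. It shows that nearly $d_z$ points per group already achieve a constant fraction of this supremum, however the groups are coupled. Let

$$
\mu=\lceil A\log^4(2D)\rceil,
$$

where $A$ is a sufficiently large absolute constant.

**Lemma 2.** *If $k_z=\mu d_z$ for all $z$, then $W(v/\sqrt k,k)\ge\frac14\|v\|_{\mathcal H}$ for every $v>0$.*

(The proof is in Appendix A.1.)

Call a plan *adequate* if $N_z(n)\ge\mu d_z$ for every $z$. The two lemmas determine the risk of every such plan.

**Theorem 1.** *For every class, every target, all sources and every adequate plan $n$,*

$$
\frac1{200}\,\|v(n)\|_{\mathcal H}\ \le\ \mathcal E(n)\ \le\ 2\,\|v(n)\|_{\mathcal H}.
$$

*The upper bound is achieved by minimizing over $\mathcal H$ the combined empirical loss*

$$
\hat L(h)=\sum_{z:\,M_z\ge N_z/2}\frac{q_z}{M_z}\sum_{i:\,Z_i=z}\mathbf 1\{h(z,X_i)\ne Y_i\}.
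$$

(The proof is in Appendix A.2.)

Some condition like adequacy is needed. With a single group the risk is at most $1$, while the norm is at least $\sqrt{d_1/N_1}$. So the threshold is sharp apart from the factor $\mu$.

The same norm also limits learners that leave the class.

**Theorem 2.** *There is an absolute constant $a>0$ such that every adequate plan satisfies*

$$
\mathcal E^{\rm imp}(n)\ \ge\ \frac{a\,\|v(n)\|_{\mathcal H}}{\log(2D)}.
$$

(The proof is in Appendix A.3.)

We now choose the plan. Let $\pi$ be a probability vector on $[m]$, where $\pi_j$ is the share of the budget spent on source $j$. Define

$$
\bar v_z(\pi)=q_z\Big(\sum_j\frac{\pi_jp_j(z)}{c_j}\Big)^{-1/2},
\qquad
\Gamma_{\mathcal H}=\min_\pi\ \|\bar v(\pi)\|_{\mathcal H}.
$$

The objective is infinite if some group is never sampled. This is a convex program, since each $\bar v_z$ is convex and the norm is monotone. Let $C_0$ be the cost of the cheapest adequate plan.

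**Theorem 3.** *For every class and every budget $C\ge2C_0$,*

$$
\frac{\Gamma_{\mathcal H}}{250\sqrt C}\ \le\ \mathcal E^*(C)\ \le\ \frac{6\,\Gamma_{\mathcal H}}{\sqrt C}.
$$

*The upper bound is achieved by rounding a solution of the convex program and adding a cheapest adequate plan.*

(The proof is in Appendix A.4.)

Data are sometimes collected before the class is fixed. By Theorems 1 and 3, spending a large budget in shares $\pi$ multiplies the minimax risk, up to absolute constants, by

$$
\operatorname{ratio}(\pi,\mathcal H)=\|\bar v(\pi)\|_{\mathcal H}\,/\,\Gamma_{\mathcal H}.
$$

We compare two choices:

$$
\pi^{(1)}\in\arg\min_\pi\sum_z\sqrt{d_z}\,\bar v_z(\pi),
\qquad
\pi^{(2)}\in\arg\min_\pi\sum_z\bar v_z(\pi)^2.
$$

The first minimizes the sum of the per-group Rademacher bounds. This is the leading term of the bound of Guo et al., before they apply the Cauchy–Schwarz inequality. The second maximizes the effective sample size.

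**Theorem 4.** *Every class with dimensions $d_1,\dots,d_K$ satisfies*

$$
\operatorname{ratio}(\pi^{(1)},\mathcal H)\le(1+b)K^{1/3}.
$$

*Conversely, let $K\ge2$ and $d\ge\log K$. There are sources and a target such that every $\pi$ has ratio $\Omega(K^{1/3})$ for some class with all $d_z=d$.*

**Theorem 5.** *Every class with all $d_z=d$ satisfies*

$$
\operatorname{ratio}(\pi^{(2)},\mathcal H)\le(1+b)\sqrt K.
$$

*Conversely, for $K\ge2$ and $d\ge\log K$, there are sources, a target and such a class for which this ratio is $\Omega(\sqrt K)$.*

(Both proofs are in Appendix A.5.)

Since the risk scales as $C^{-1/2}$, a factor $\sqrt K$ in risk is a factor $K$ in budget. No choice of learner with output in $\mathcal H$ recovers this loss. By Theorem 2, other learners recover at most a factor $O(\log(2D))$ of the risk.

**Table 1: Norms and optimal plans, up to absolute constants.** The last two columns assume that each group $z$ has its own source, and use $g_z=q_z\sqrt{c_z}$. The last row assumes $d\ge\log K$.

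| Class | $\lVert v\rVert_{\mathcal H}$ | Shares $\pi_z$ | $\Gamma_{\mathcal H}$ |
|---|---|---|---|
| Separate classifiers | $\sqrt d\,\lVert v\rVert_1$ | $\propto g_z^{2/3}$ | $\sqrt d\,\big(\sum_z g_z^{2/3}\big)^{3/2}$ |
| One shared classifier | $\sqrt d\,\lVert v\rVert_2$ | $\propto g_z$ | $\sqrt d\,\sum_z g_z$ |
| One personalized group | $\sqrt d\,\lVert v\rVert_\infty$ | $\propto g_z^2$ | $\sqrt d\,\big(\sum_z g_z^2\big)^{1/2}$ |

## 4 Examples

We compute the norm for three kinds of classes and then return to the gap in (1). Throughout, $\mathcal G$ is a class on $\mathcal X$ of VC dimension $d$, and $v\ge0$. Every class below has $d_z=d$ for all $z$.

### 4.1 Some Hypothesis Classes

**Separate classifiers.** Each group uses its own member of $\mathcal G$. This class shatters $d$ points in all groups at once, so Lemma 1(c) gives $\|v\|_{\mathcal H}\asymp\sqrt d\,\|v\|_1$.

**One shared classifier.** All groups use the same member of $\mathcal G$. Then (2) gives $\|v\|_{\mathcal H}\le b\sqrt d\,\|v\|_2$. Using the same $d$ shattered points in every group gives

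$$
\|v\|_{\mathcal H}\ge\frac1{\sqrt d}\sum_{i=1}^d\mathbb E\Big|\sum_zv_z\sigma_{z,i}\Big|\ge\sqrt{d/2}\,\|v\|_2.
$$

For this class the plan of Harding et al. is therefore optimal up to constants, and the minimax risk is of order $\sqrt{d/n_{\rm eff}}$.

**Sparse personalization.** Fix a default classifier $g_0\in\mathcal G$ and a family $\mathcal B$ of subsets that covers $[K]$. A hypothesis in $\mathcal H_{\mathcal B}$ selects some $B\in\mathcal B$, uses arbitrary members of $\mathcal G$ on the groups in $B$, and uses $g_0$ elsewhere. If $d\ge\log K$, then (see Appendix A.6)

$$
\|v\|_{\mathcal H_{\mathcal B}}\asymp\sqrt d\ \max_{B\in\mathcal B}\sum_{z\in B}v_z. \tag{4}
$$

Taking $\mathcal B$ to be the singletons gives the last row of Table 1. The last two columns of the table follow from Hölder's inequality.

### 4.2 Both Earlier Bounds Are Attained

When all $d_z=d$, inequality (3) gives

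$$
\sqrt{d/K}\,\|v\|_2\le\|v\|_{\mathcal H}\le b\sqrt{dK}\,\|v\|_2.
$$

For $C\ge 2C_0$, our results thus recover (1), without logarithms and with $1/K$ in place of $q_{\min}$.

Now let $q$ be uniform, let $d\ge\log K$, and take a single source with $p_1=q$ and unit cost. For a large integer budget $C$, we have $n_{\rm eff}=C$ and $v_z=1/\sqrt{KC}$. The three classes of Table 1 have minimax risks of order

$$
\sqrt{dK/n_{\rm eff}},\qquad\sqrt{d/n_{\rm eff}},\qquad\sqrt{d\,q_{\min}/n_{\rm eff}}.
$$

Hence no function of $d$, $K$, $q_{\min}$ and $n_{\rm eff}$ can close the gap. The VC dimension of $\mathcal H$ on the whole of $[K]\times\mathcal X$ does not close it either, since it equals $d$ for both of the last two classes.

## 5 Concluding Remarks

Our characterization covers all classes and all budgets above $2C_0$, for plans fixed in advance as in Harding et al. It does not cover smaller budgets, or plans that react to the labels seen so far. For learners that leave the class, we have not determined whether the logarithm in Theorem 2 is needed. Another direction is to approximate $\|\cdot\|_{\mathcal H}$ efficiently for classes such as networks with a shared representation and one output layer per group.

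## Appendix A: Detailed Proofs

We write $\|\cdot\|$ for $\|\cdot\|_{\mathcal H}$. Since $K\le D$, we may take $A$ large enough that

$$
K\sqrt N\,e^{-N/8}\le10^{-3}\qquad\text{for all }N\ge\mu. \tag{5}
$$

### A.1 Proof of Lemma 2

We first compare the expected maxima of two sums with equal covariances. Lindeberg replacement applied to a soft maximum is a known device (Chatterjee, 2005; Chernozhukov et al., 2013), and Talagrand (2005) gives a related comparison between Gaussian and Rademacher averages. Here we use one temperature per scale of the weights, and we bound the replacement error by the expectation itself.

**Lemma 3.** *Let a finite set $U$ be partitioned into possibly empty levels $U_0,\dots,U_L$. Let $T\subseteq\{\pm1\}^U$ be nonempty, let $T_\ell$ be its projection on $U_\ell$, and let $\phi(y)=\max_{t\in T}\langle y,t\rangle$.*

*Let $\xi_i,\xi_i'$ be finitely many independent centered random vectors in $\mathbb R^U$, and let $\alpha>0$. Suppose that, for each $i$, the vectors $\xi_i$ and $\xi_i'$ have the same covariance, are supported on one common level $U_\ell$, and have $\ell_1$ norm at most $\alpha2^{-\ell}$. Then for $0<\eta\le1$,*

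$$
\mathbb E\phi\Big(\sum_i\xi_i'\Big)\le e^{4\eta}\bigg(\mathbb E\phi\Big(\sum_i\xi_i\Big)+\frac{12\alpha}{\eta}\sum_\ell2^{-\ell}\log|T_\ell|\bigg).
$$

*Proof.* **A smooth maximum.** Put $\beta_\ell=\eta2^\ell/(12\alpha)$. Form a tree whose nodes at depth $\ell$ are the restrictions of elements of $T$ to $U_0\cup\dots\cup U_{\ell-1}$. Its leaves, at depth $L+1$, are the elements of $T$. For a leaf $t$, let $F_t(y)=\langle y,t\rangle$. For a node $s$ at depth $\ell\le L$, let

$$
F_s=\frac1{\beta_\ell}\log\sum_{s'\text{ child of }s}e^{\beta_\ell F_{s'}}.
$$

Let $F$ be the function at the root. A node at depth $\ell$ has at most $|T_\ell|$ children, and every gradient $\nabla F_s$ lies in the convex hull of $T$. Hence

$$
\langle\nabla F(y),y\rangle\le\phi(y)\le F(y)\le\phi(y)+\sum_\ell\frac{\log|T_\ell|}{\beta_\ell}. \tag{6}
$$

**Stability of the second derivative.** Let $a$ be supported on $U_\ell$, with $\|a\|_1\le\lambda:=\alpha2^{-\ell}$. Restrict all the functions $F_s$ to the line $\tau\mapsto y+\tau a$. They are convex, with first derivatives in $[-\lambda,\lambda]$. Those at depth greater than $\ell$ are affine, because their pattern on $U_\ell$ is fixed.

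Consider one step $g=\beta^{-1}\log\sum_i e^{\beta f_i}$ of the recursion. Let $[\,\cdot\,]$ denote the average with weights proportional to $e^{\beta f_i}$. Put $\Delta=f'-[f']$, so that $|\Delta|\le2\lambda$. Differentiation gives

$$
g''=[f'']+\beta[\Delta^2],\qquad g'''=[f''']+3\beta[\Delta f'']+\beta^2[\Delta^3].
$$

So if $|f_i'''|\le\kappa f_i''$ for all $i$, then $|g'''|\le(\kappa+6\lambda\beta)g''$. Apply this at depths $\ell,\ell-1,\dots,0$. Since $6\lambda\sum_{j\le\ell}\beta_j\le\eta$, the function $g(\tau)=F(y+\tau a)$ satisfies $|g'''|\le\eta g''$. By Grönwall's inequality,

$$
e^{-\eta}g''(0)\le g''(\tau)\le e^{\eta}g''(0)\qquad\text{for }0\le\tau\le1. \tag{7}
$$

**Interpolation.** For $\theta\in[0,1]$, independently let $\zeta_i=\xi_i'$ with probability $\theta$, and $\zeta_i=\xi_i$ otherwise. Put

$$
V=\sum_i\zeta_i,\qquad V_i=V-\zeta_i,\qquad\psi(\theta)=\mathbb EF(V),\qquad Q_i=\mathbb E\,\xi_i^{\top}\nabla^2F(V_i)\,\xi_i.
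$$

Because the covariances agree, $Q_i$ is unchanged when $\xi_i$ is replaced by $\xi_i'$ or $\zeta_i$. Expand $F$ to second order around $V_i$. The linear terms have mean zero, so (7) gives

$$
\psi'(\theta)=\sum_i\mathbb E\big[F(V_i+\xi_i')-F(V_i+\xi_i)\big]\le\frac{e^\eta-e^{-\eta}}2\sum_iQ_i.
$$

On the other hand, (6) and (7) give

$$
\psi(\theta)\ge\mathbb E\langle\nabla F(V),V\rangle=\sum_i\mathbb E\big\langle\nabla F(V_i+\zeta_i)-\nabla F(V_i),\,\zeta_i\big\rangle\ge e^{-\eta}\sum_iQ_i\ge0.
$$

Thus $\psi'\le\frac12(e^{2\eta}-1)\psi\le4\eta\psi$, and so $\psi(1)\le e^{4\eta}\psi(0)$. Applying (6) at both ends finishes the proof. ∎

*Proof of Lemma 2.* For an integer $r\ge1$, let $R_r=W(v/\sqrt k,k)$ with $k_z=rd_z$. We show that $R_{2r}$ is not much larger than $R_r$.

**Halving the points.** Put $\omega_z=v_z/\sqrt{d_z}$ and $\omega=\max_z\omega_z$. By (3), $\omega\le\|v\|$. Assign group $z$ to the level $\ell\ge0$ for which $2^{-\ell-1}\omega<\omega_z\le2^{-\ell}\omega$.

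Take points that attain $R_{2r}$. Let $U$ be their index set, so that $|U|=2rD$, and let $T$ be the set of patterns of $\mathcal H$ on them. Split the indices of each group into pairs. For a pair $\{u,u'\}$ in group $z$, let

$$
\xi'=\frac{\omega_z}{\sqrt{2r}}\,(\sigma e_u+\sigma'e_{u'}),\qquad\xi=\frac{\omega_z}{\sqrt r}\,\sigma''e_J,
$$

where $e_u$ is a coordinate vector and $J$ is uniform on $\{u,u'\}$. Both vectors have covariance $\omega_z^2/(2r)$ times the identity on these two coordinates. So Lemma 3 applies with $\alpha=\omega\sqrt{2/r}$.

By construction, $\mathbb E\phi(\sum\xi')=R_{2r}$. Conditioning on the choices $J$ leaves $rd_z$ points in group $z$, each of weight $v_z/\sqrt{rd_z}$. Hence $\mathbb E\phi(\sum\xi)\le R_r$.

**The entropy term.** Let $D_\ell$ be the VC dimension of $T_\ell$. Sauer's lemma gives $\log|T_\ell|\le D_\ell\log(1+2rD)$. Take a set of size $D_\ell$ shattered by $T_\ell$. It has $s_z\le d_z$ points in group $z$, so $D_\ell\le D$. By Lemma 1(c),

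$$
2^{-\ell}\omega D_\ell\le2\sum_z\omega_zs_z\le2\sum_zv_z\sqrt{s_z}\le2\|v\|.
$$

Therefore

$$
\sum_\ell2^{-\ell}\omega D_\ell\le\|v\|\sum_{\ell\ge0}\min\{2,\,2^{-\ell}D\}\le6\log(2D)\,\|v\|.
$$

Define $\eta_r>0$ by $\eta_r^2=102\log(2D)\log(1+2rD)/\sqrt r$. Since $72\sqrt2\le102$, Lemma 3 gives, whenever $\eta_r\le1$,

$$
R_{2r}\le e^{4\eta_r}\big(R_r+\eta_r\|v\|\big). \tag{8}
$$

**Iteration.** We have $\eta_{2^j\mu}\le\sqrt{j+1}\,2^{-j/4}\eta_\mu$. Also $\eta_\mu^2=O(\log A/\sqrt A)$, uniformly in $D$. So for a large enough absolute constant $A$, we get $\sum_{j\ge0}\eta_{2^j\mu}\le1/20$. Iterating (8),

$$
R_{2^j\mu}\le e^{1/5}\big(R_\mu+\|v\|/20\big)\qquad\text{for all }j.
$$

By Lemma 1(b), $\sup_jR_{2^j\mu}\ge\|v\|/2$. Hence $R_\mu\ge(e^{-1/5}/2-1/20)\|v\|\ge\|v\|/4$. ∎

### A.2 Proof of Theorem 1

Write $v=v(n)$. We have $q_z=v_z\sqrt{N_z}$, and $v_z\le\|v\|$ by (3). So (5) gives

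$$
\sum_zq_ze^{-N_z/8}\le10^{-3}\|v\|. \tag{9}
$$

**Upper bound.** Condition on the groups of all samples. The samples of group $z$ are then independent draws from $P_z$. Let $G=\{z:M_z\ge N_z/2\}$, and let $L_G$ be the part of $L$ that comes from $G$. For the minimizer $\hat h$ of $\hat L$ and any fixed $h\in\mathcal H$,

$$
L(\hat h)-L(h)\le\sup_{f\in\mathcal H}\big(L_G(f)-\hat L(f)\big)+\big(\hat L(h)-L_G(h)\big)+\sum_{z\notin G}q_z.
$$

The second term has mean zero. The third has mean at most $10^{-3}\|v\|$, by Chernoff's bound and (9).

For the first term we symmetrize as in Guo et al., without splitting the supremum over the groups. The loss equals $(1-Yf)/2$, so the conditional mean is at most

$$
\mathbb E\sup_{f\in\mathcal H}\sum_{z\in G}\frac{q_z}{M_z}\sum_{i:\,Z_i=z}\sigma_if(z,X_i).
$$

On $G$ we have $q_z/M_z\le\sqrt2\,v_z/\sqrt{M_z}$. By Lemma 1(a), the last display is at most $\sqrt2\|v\|$. The three means add up to at most $2\|v\|$.

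**Lower bound.** We bound the risk from below by a difference of two Rademacher complexities, as in Sridharan (2012). Lemma 1(b) keeps this difference large. The repetition of points used in that lemma is familiar from online learning (Ben-David et al., 2009).

Let $k_z=\lceil2N_z\rceil\le3N_z$ and $w_z=q_z/(3k_z)$. Take points $x_{z,i}$, $i\le3k_z$, that attain $W(w,3k)$. Draw signs $\sigma_{z,i}$, and let $P_z$ be the law of $(x_{z,i},\sigma_{z,i})$ for a uniform index $i$. Then

$$
L(h)=\frac12-\frac12\sum_{z,i}w_z\sigma_{z,i}h(z,x_{z,i}),
\qquad
\mathbb E_\sigma\inf_{h\in\mathcal H}L(h)=\frac12-\frac12W(w,3k).
$$

Condition on the indices $(z,i)$ of the samples, which are independent of $\sigma$. The sign of an index that was not drawn is independent of $\hat h$, so its term in the sum has mean zero.

Since $\hat h\in\mathcal H$, the drawn indices of the groups with $M_z\le k_z$ together contribute at most $W(w,k)$ in expectation. Any other group $z$ contributes at most $q_z$. By Chernoff's bound and (9),

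$$
\mathbb E\sum_{z,i}w_z\sigma_{z,i}\hat h(z,x_{z,i})\le W(w,k)+10^{-3}\|v\|.
$$

The worst case over $\sigma$ is at least the average, so Lemma 1(b) yields

$$
\mathcal E(n)\ge\tfrac12\big(W(w,3k)-W(w,k)\big)-\tfrac{\|v\|}{2000}\ge\tfrac14W(w,k)-\tfrac{\|v\|}{2000}.
$$

Finally, $w\ge v/(3\sqrt{3k})$ and $k_z\ge\mu d_z$. Lemmas 1 and 2 then give $W(w,k)\ge\|v\|/(24\sqrt3)$. Since $1/(96\sqrt3)-1/2000>1/200$, the proof is complete. ∎

### A.3 Proof of Theorem 2

Suppose that some learner has expected excess risk at most $\epsilon>0$ for all distributions. We use Fano's inequality to bound local packing numbers, as in Yang and Barron (1999), and then apply chaining.

Write $v=v(n)$ and $k_z=\mu d_z$. Take points that attain $W(v/\sqrt k,k)$, with index set $U$ and pattern set $T\subseteq\{\pm1\}^U$. For an index $u$ in group $z$, put $w_u=v_z/\sqrt{k_z}$ and $\nu_u=N_z/k_z\ge1$. Let $S_t=\sum_uw_u\sigma_ut_u$. By Lemma 2,

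$$
\mathbb E\max_{t\in T}S_t\ge\|v\|/4. \tag{10}
$$

For $s>0$, define a metric on $\{\pm1\}^U$ by

$$
\rho_s(t,t')=\sum_{u:\,t_u\ne t_u'}w_u\min\{1,sw_u\}.
$$

Note that $\rho_{2s}\le2\rho_s$.

**Testing.** Fix $s>0$ and $0<\gamma\le1/2$. To each $t\in T$ we associate the following distributions. Within each group the index $u$ is uniform, and its label has mean $t_u\theta_u$, where

$$
\theta_u=\gamma\min\{1,sw_u\}/\sqrt{\nu_u}\le1/2.
$$

A hypothesis with pattern $t$ is Bayes optimal. Index $u$ has target mass $q_z/k_z=w_u\sqrt{\nu_u}$. So a classifier with pattern $f\in\{\pm1\}^U$ has excess risk exactly $\gamma\rho_s(f,t)$.

Index $u$ is drawn $\nu_u$ times on average, and $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$ for $0\le\theta\le1/2$. The Kullback–Leibler divergence between the laws of the whole sample therefore satisfies

$$
\mathrm{KL}(t\,\|\,t')\le3\sum_{u:\,t_u\ne t_u'}\nu_u\theta_u^2\le3\gamma^2s\,\rho_s(t,t'). \tag{11}
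$$

Suppose that the distances within $T'\subseteq T$ all exceed $8\epsilon/\gamma$. Round the learner's output to the nearest element of $T'$. By Markov's inequality, this identifies each $t\in T'$ with probability at least $3/4$. We draw two consequences.

First, let $s_0=1/(27\epsilon)$. Then $T$ has $\rho_{s_0}$-diameter at most $18\epsilon$. Indeed, for a pair at distance $R>18\epsilon$, take $\gamma=9\epsilon/R$. The test shows that the two laws have total variation distance at least $1/2$, so $\mathrm{KL}\ge1/2$ by Pinsker's inequality. But (11) gives $\mathrm{KL}\le9\epsilon/R<1/2$.

Second, suppose that the $\rho_s$-distances within $T'$ lie in $(16\epsilon,64\epsilon]$. With $\gamma=1/2$, Fano's inequality and (11) give $\frac34\log|T'|\le48\epsilon s+\log2$. Hence

$$
\log|T'|\le64\epsilon s+1. \tag{12}
$$

**Chaining.** Let $s_j=2^js_0$ and $J=\lceil\log_2(\mu D)\rceil$. We build nested partitions $\mathcal A_0,\dots,\mathcal A_J$ of $T$ such that $\log|\mathcal A_j|\le6\cdot2^j$ and every cell of $\mathcal A_j$ has $\rho_{s_j}$-diameter at most $32\epsilon$.

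Start with $\mathcal A_0=\{T\}$. For $1\le j<J$, a cell of $\mathcal A_{j-1}$ has $\rho_{s_j}$-diameter at most $64\epsilon$. Choose in it a maximal subset with distances greater than $16\epsilon$, and split the cell according to the nearest chosen point. By (12), this produces at most $\exp(3\cdot2^j)$ parts. Let $\mathcal A_J$ consist of singletons, which is allowed because $\log|T|\le\mu D\le2^J$.

Pick a representative in each cell, and let $t^{(j)}$ represent the cell of $\mathcal A_j$ that contains $t$. There are at most $|\mathcal A_j|$ pairs $(t^{(j)},t^{(j-1)})$, each at $\rho_{s_j}$-distance at most $64\epsilon$. Moreover,

$$
\log\mathbb Ee^{s(S_t-S_{t'})}=\sum_{u:\,t_u\ne t'_u}\log\cosh(2sw_u)\le2s\rho_s(t,t').
$$

Bounding a maximum of exponentials by their sum, we obtain

$$
\mathbb E\max_t\big(S_{t^{(j)}}-S_{t^{(j-1)}}\big)\le\frac{6\cdot2^j}{s_j}+128\epsilon=290\epsilon.
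$$

Summing over $j$ and using (10) gives $\|v\|\le1160J\epsilon$. Since $J=O(\log(2D))$, the theorem follows. ∎

### A.4 Proof of Theorem 3

Let $n^0$ be an adequate plan of cost $C_0\le C/2$.

**Lower bound.** If $n$ costs at most $C$, then $n+n^0$ is adequate and has some cost $C'\le3C/2$. With $\pi$ its spending shares, $v(n+n^0)=\bar v(\pi)/\sqrt{C'}$. A learner may discard samples, so Theorem 1 gives

$$
\mathcal E(n)\ge\mathcal E(n+n^0)\ge\frac{\Gamma_{\mathcal H}}{200\sqrt{3C/2}}\ge\frac{\Gamma_{\mathcal H}}{250\sqrt C}.
$$

**Upper bound.** Let $\pi$ attain $\Gamma_{\mathcal H}$, and put $y_j=C\pi_j/(4c_j)$. Round each $y_j$ independently to an adjacent integer $\tilde n_j$ with mean $y_j$. By Markov's inequality, $\tilde n$ costs at most $C/2$ with probability at least $1/2$.

Each $N_z(\tilde n)$ is a sum of independent $[0,1]$-valued variables with mean $N_z(y)$. By Chernoff's bound and (5), with probability at least $1-10^{-3}$ we have $N_z(\tilde n)\ge N_z(y)/2$ for all groups with $N_z(y)\ge\mu$.

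Fix an outcome with both properties, and let $n=\tilde n+n^0$. This plan is adequate and costs at most $C$. It satisfies $N_z(n)\ge N_z(y)/2$ for all $z$, because $n^0$ covers the groups with $N_z(y)<\mu$. Thus $v(n)\le\sqrt{8/C}\,\bar v(\pi)$, and Theorem 1 gives $\mathcal E(n)\le2\sqrt8\,\Gamma_{\mathcal H}/\sqrt C\le 6\,\Gamma_{\mathcal H}/\sqrt C$. ∎

### A.5 Proofs of Theorems 4 and 5

**Upper bounds.** Let $\pi^*$ attain $\Gamma=\Gamma_{\mathcal H}$, and put $u=\bar v(\pi^*)$. By (3), $\sqrt{d_z}\,u_z\le\Gamma$ for all $z$. For any $v\ge0$ and $\tau>0$, let $I=\{z:v_z>\tau u_z\}$. The triangle inequality and (3) give

$$
\|v\|\le\tau\Gamma+b\sum_{z\in I}\sqrt{d_z}\,v_z. \tag{13}
$$

Take $v=\bar v(\pi^{(1)})$. Each $\bar v_z^{-2}$ is linear in $\pi$, and the derivative of $\sum_z\sqrt{d_z}\,\bar v_z$ at $\pi^{(1)}$ towards $\pi^*$ is nonnegative. This is the first inequality in

$$
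\sum_z\sqrt{d_z}\,v_z\frac{v_z^2}{u_z^2}\le\sum_z\sqrt{d_z}\,v_z\le\sum_z\sqrt{d_z}\,u_z\le K\Gamma.
$$

Hence $\sum_{z\in I}\sqrt{d_z}\,v_z\le K\Gamma/\tau^2$. Choosing $\tau=K^{1/3}$ in (13) proves the upper bound of Theorem 4.

Now take $v=\bar v(\pi^{(2)})$, with all $d_z=d$. The same argument gives

$$
\sum_zv_z^2\,\frac{v_z^2}{u_z^2}\le\sum_zv_z^2\le\sum_zu_z^2\le\frac{K\Gamma^2}d.
$$

Hence $\sum_{z\in I}v_z^2\le K\Gamma^2/(d\tau^2)$, and Cauchy–Schwarz gives $\sum_{z\in I}\sqrt d\,v_z\le K\Gamma/\tau$. Choosing $\tau=\sqrt K$ in (13) proves the upper bound of Theorem 5.

**Lower bounds.** Give each group its own source of unit cost, so that $\bar v_z(\pi)=q_z/\sqrt{\pi_z}$. For a set $B\subseteq[K]$, use the class $\mathcal H_{\mathcal B}$ with $\mathcal B=\{B\cup\{z\}:z\in[K]\}$. By (4),

$$
\|v\|\asymp\sqrt d\,\Big(\sum_{z\in B}v_z+\max_zv_z\Big).
$$

For Theorem 4, let $q$ be uniform and $s=\lceil K^{1/3}\rceil$. Given $\pi$, let $B$ consist of the $s$ groups with the smallest shares. Their average share is at most $1/K$, so Jensen's inequality gives $\sum_{z\in B}\bar v_z(\pi)\ge s/\sqrt K$. Now let $\pi'$ spend half the budget uniformly on $B$ and half uniformly on $[K]$. Then

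$$
\sum_{z\in B}\bar v_z(\pi')+\max_z\bar v_z(\pi')\le\frac{s\sqrt{2s}}K+\sqrt{\frac2K}=O\Big(\frac1{\sqrt K}\Big).
$$

So the ratio of $\pi$ is $\Omega(K^{1/3})$.

For Theorem 5, let $|B|=\lfloor K/2\rfloor$. Put $q_z=\kappa/K$ on $B$ and $q_z=\kappa$ elsewhere, where $\kappa\le2/K$ is the normalizing constant. By Cauchy–Schwarz, the unique minimizer of $\sum_zq_z^2/\pi_z$ is $\pi^{(2)}=q$. For $z\in B$ we get

$$
\bar v_z(\pi^{(2)})=\sqrt{\kappa/K}\ge\kappa/\sqrt2,
$$

so $\|\bar v(\pi^{(2)})\|=\Omega(\kappa K\sqrt d)$. Uniform shares give $\bar v=\sqrt K\,q$, whose norm is $O(\kappa\sqrt{Kd})$. So the ratio of $\pi^{(2)}$ is $\Omega(\sqrt K)$. ∎

### A.6 Proof of the Sparse Personalization Formula

For each $B\in\mathcal B$, the class shatters $d$ points in all groups of $B$ at once. Lemma 1(c) gives the lower bound in (4).

For the upper bound, fix $k$ and the points, and define

$$
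S_z=\sup_{g\in\mathcal G}\frac1{\sqrt{k_z}}\sum_{i=1}^{k_z}\sigma_{z,i}\big(g(x_{z,i})-g_0(x_{z,i})\big)\ge0.
$$

By (2), $\mathbb ES_z\le b\sqrt d$. Changing one sign changes $S_z$ by at most $4/\sqrt{k_z}$. The method of bounded differences (McDiarmid, 1989) therefore gives $\mathbb Ee^{\lambda(S_z-\mathbb ES_z)}\le e^{2\lambda^2}$ for all $\lambda>0$. Hence

$$
\mathbb E\max_zS_z\le b\sqrt d+\sqrt{8\log K}\le(b+3)\sqrt d.
$$

Subtracting $g_0$ from every hypothesis does not change the expected supremum that defines $W(v/\sqrt k,k)$. This expected supremum is thus

$$
\mathbb E\max_{B\in\mathcal B}\sum_{z\in B}v_zS_z\le(b+3)\sqrt d\ \max_{B\in\mathcal B}\sum_{z\in B}v_z.
$$

Taking the supremum over the points and over $k$ proves (4). ∎
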